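\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{On the Kaczmarz method with recursive oblique projection and limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The Kaczmarz method with oblique projection orthogonalizes each row against the previous row. Orthogonalizing against the last $q-1$ search directions instead gives a known limited-memory method, whose rate as a function of $q$ has remained open. We prove that for every matrix, under Gaussian sketching or suitable row sampling, the memory replaces $\|A\|_F^2$ in the randomized Kaczmarz rate by a constant times $\frac1q(\sum_{i\le q}\sigma_i)^2+\sum_{i>q}\sigma_i^2$. For Gaussian sketching we find the stationary law of the memory exactly. It gives a lower bound that matches the upper bound when $\sigma_i=i^{-\gamma}$ with $\gamma<1$. It also shows that stored directions behave very differently from stored rows. No memory $q<n$ removes even one large singular value from the asymptotic rate, while any memory $q\ge n/2+1$ removes the smallest one.
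\end{abstract}
\end{frontmatter}

\section{Introduction}
We study the consistent linear system
\begin{equation}\label{sys}
Ax=b,
\end{equation}
where $A\in\R^{m\times n}$ has rows $a_1^T,\dots,a_m^T$ and singular values $\sigma_1\ge\dots\ge\sigma_n>0$. The Kaczmarz method \cite{K37} projects onto one equation at a time. Strohmer and Vershynin \cite{SV09} showed that its randomized version (RK) halves the mean squared error in $O(\|A\|_F^2/\sigma_n^2)$ steps. This is slow for coherent rows, where a few large singular values dominate $\|A\|_F^2$.

Li, Wang, Bao and Liu \cite{LWBL21} addressed this with the oblique projection (KO, or RKO when randomized). It moves along the component of the new row that is orthogonal to the previous row. The two-subspace method \cite{NW13} and the inertial methods of \cite{HWD23,SHZX23} are closely related. Projecting onto a block of Gaussian or randomly mixed rows is known to remove leading singular values from the rate \cite{DR24,DNRY25}, an effect called deflation.

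The oblique step can be continued in another way. By \cite[Lemma 2.4]{LWBL21}, the new error is orthogonal to the oblique direction itself. The next row can therefore be orthogonalized against that direction, or against the last $q-1$ such directions. We call this the Kaczmarz method with recursive oblique projection (KRO).

The iteration is not new. It is the partial orthogonalization of Patel, Jahangoshahi and Maldonado \cite[Algorithm 2]{PJM21}, who analyze zero and full memory and leave the cases between them open. For $q=2$ it is heavy ball momentum with error-minimizing parameters \cite{ZHSX24,LW25}. For general $q$ it is essentially the single-row case of the truncated method of Sun, Han and Xie \cite{SHX25}; see also \cite{R23}. Linear convergence at the RK rate is known. To our knowledge, there is no bound in terms of $A$ and $q$ that quantifies the gain from the memory, and it is not known whether the method deflates.

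Write
\begin{equation}\label{TZ}
T_j=\sum_{i>j}\sigma_i^2,\qquad Z_q=\frac1q\Big(\sum_{i\le q}\sigma_i\Big)^2+T_q .
\end{equation}
We prove the following.
\begin{enumerate}
\item For every matrix, under Gaussian sketching or suitable row sampling, $O(Z_q/\sigma_n^2)$ steps halve the mean squared error (Theorem \ref{explicit}).
\item With Gaussian rows, order $T_{2q}/\sigma_n^2$ steps are needed in the steady state, and also from an empty memory when $\sigma_n$ is small (Theorem \ref{lower}). This determines the order of the iteration count when $\sigma_i=i^{-\gamma}$ with $\gamma<1$.
\item The method does not deflate. With Gaussian rows, $\sigma_1=L$ and $\sigma_2=\dots=\sigma_n=1$, the convergence exponent has order $(\log L)/L$ for every $2\le q<n$ (Theorem \ref{outlier}). The exponent of RKO stays bounded below as $L\to\infty$.
\item With Gaussian rows and $q\ge n/2+1$, the convergence exponent has a lower bound independent of $\sigma_n$ (Theorem \ref{half}).
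\end{enumerate}

Section 2 describes the method and proves the upper bound. Section 3 finds the stationary law for Gaussian rows and derives the other three results. Section 4 works out two examples, and Section 5 concludes.

\section{Kaczmarz Method with Recursive Oblique Projection}
\subsection{Oblique Projection with a Stored Row}
Let $\Sigma=A^TA$, with unit eigenvectors $v_1,\dots,v_n$ for $\sigma_1^2,\dots,\sigma_n^2$. Let $x^*$ solve \eqref{sys} and put $e_k=x^{(k)}-x^*$. The symbol $\preceq$ denotes the positive semidefinite order, and $1\le q\le n-1$ throughout.

Step $k$ uses the equation $\ip{\alpha_k}{x}=\beta_k$, where $\alpha_k=A^Ts_k$ and $\beta_k=s_k^Tb$. The vectors $s_k$ are independent and identically distributed, with finite fourth moments and $\E s_ks_k^T=I$. Thus $\E\alpha_k\alpha_k^T=\Sigma$. We use two choices.
\begin{itemize}
\item \emph{Row sampling:} $\alpha_k=a_i/\sqrt{p_i}$ with probability $p_i$. The scaling does not affect the iterates.
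\item \emph{Gaussian rows} \cite{GR15}: $s_k\sim N(0,I)$, so $\alpha_k\sim N(0,\Sigma)$.
\end{itemize}
An oblique step has the form
\begin{equation}\label{step}
x^{(k)}=x^{(k-1)}+\frac{\beta_k-\ip{\alpha_k}{x^{(k-1)}}}{\|w_k\|^2}\,w_k .
\end{equation}
RKO takes $w_k=\alpha_k-\ip{\alpha_k}{\alpha_{k-1}}\alpha_{k-1}/\|\alpha_{k-1}\|^2$. We consider it with independent rows, whereas \cite{LWBL21} excludes recent repeats. Its error is projected orthogonally to $w_k$. For lower bounds on such iterations we use a special case of Gao's union bound.

\begin{lem}[\cite{G15}]\label{union}
Let $v,u_1,\dots,u_K$ be unit vectors, $e_0=v$ and $e_k=(I-u_ku_k^T)e_{k-1}$. Then
$1-\|e_K\|^2\le4\sum_{k\le K}\ip{u_k}{v}^2$.
\end{lem}
\begin{proof}
We have $\|e_k-v\|^2=\|e_{k-1}-v\|^2-\ip{u_k}{e_{k-1}-v}^2+\ip{u_k}{v}^2$. Summing gives $\sum\ip{u_k}{e_{k-1}-v}^2\le\sum\ip{u_k}{v}^2$. Now use $1-\|e_K\|^2=\sum\ip{u_k}{e_{k-1}}^2$ and $(s+t)^2\le2s^2+2t^2$.
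\end{proof}

\subsection{Oblique Projection with Stored Directions}

\begin{algorithm}[H]
\caption{Kaczmarz Method with Recursive Oblique Projection (KRO)}
\begin{algorithmic}[1]
\Require $A$, $b$, $x^{(0)}$, $q$, $K$
\State Set $u_j=0$ for $j\le0$ (empty memory)
\For{$k=1,\dots,K$}
\State Draw $(\alpha_k,\beta_k)$ and compute $w_k=Q_k\alpha_k$, where $Q_k=I-\sum_{j=1}^{q-1}u_{k-j}u_{k-j}^T$
\State If $w_k\ne0$, set $u_k=w_k/\|w_k\|$ and apply \eqref{step}; otherwise set $u_k=0$ and $x^{(k)}=x^{(k-1)}$
\EndFor
\State Output $x^{(K)}$
\end{algorithmic}
\end{algorithm}

The case $q=1$ is RK. A state is \emph{admissible} if the nonzero stored directions are orthonormal and the error is orthogonal to them. Every state with empty memory is admissible.

\begin{lem}\label{struct}
Start from an admissible state. Then $e_k=(I-u_ku_k^T)e_{k-1}$, any $q$ consecutive directions are mutually orthogonal, and $e_k$ is orthogonal to $u_{k-q+1},\dots,u_k$. In particular, all later states are admissible. Moreover,
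\begin{equation}\label{period}
Q_ke_0=e_{k-1}\quad(1\le k\le q),\qquad e_q=\Big(I-\sum_{k=1}^qu_ku_k^T\Big)e_0 .
\end{equation}
\end{lem}
\begin{proof}
If the state before step $k$ is admissible, then $Q_k$ is an orthogonal projector that fixes $e_{k-1}$. Hence $\ip{\alpha_k}{e_{k-1}}=\ip{w_k}{e_{k-1}}$, and \eqref{step} gives the formula for $e_k$. Both $u_k$ and $e_{k-1}$ are orthogonal to the stored directions, so the orthogonality claims follow by induction. For $k\le q$ we obtain $e_k=(I-\sum_{j=1}^ku_ju_j^T)e_0$. Since $e_0$ is orthogonal to the initial memory, \eqref{period} follows.
\end{proof}

For $H\succeq0$, let $\mathcal N(H)$ be the least number such that
\[
\E\big[(\alpha^TH\alpha)\,\alpha\alpha^T\big]\preceq\mathcal N(H)\,\Sigma .
\]
The function $\mathcal N$ is monotone and positively homogeneous, and it is positive for $H\neq0$. A single projector $Q_k$ may be of little use, but the average over $q$ steps satisfies a quadratic matrix inequality.

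\begin{lem}\label{riccati}
Fix an admissible state and put
\[
\bar Q=\frac1q\sum_{k=1}^q\E Q_k,\qquad G=\sum_{k=1}^q\E u_ku_k^T,\qquad z=\mathcal N(\bar Q).
\]
Then $\frac qz\,\bar Q\Sigma\bar Q\preceq G\preceq I$.
\end{lem}
\begin{proof}
Orthogonality of $u_1,\dots,u_q$ gives $G\preceq I$. Also $z>0$, because $\tr\bar Q\ge n-q+1$. For fixed $y,\xi\in\R^n$, expanding $(\ip{u_k}{y}-\|w_k\|\ip{\alpha_k}{\xi})^2\ge0$ gives
\[
\ip{u_k}{y}^2\ge2\,y^TQ_k\alpha_k\alpha_k^T\xi-(\alpha_k^TQ_k\alpha_k)\ip{\alpha_k}{\xi}^2 .
\]
The right side is linear in $Q_k$, and $Q_k$ is independent of $\alpha_k$. Taking expectations and averaging over $k$, we get
\[
\tfrac1q\,y^TGy\ge2\,y^T\bar Q\Sigma\xi-z\,\xi^T\Sigma\xi .
\]
Choose $\xi=\bar Qy/z$.
\end{proof}

\begin{thm}\label{main}
For any $\lambda\ge0$, put
\[
\tau=\mathcal N\big((\Sigma+\lambda I)^{-1/2}\big),\qquad \kappa=\frac{q\,\sigma_n^2}{\tau^2/q+\tau\sqrt\lambda}.
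\]
From every admissible state, and for every integer $j\ge0$,
\[
\E\|e_{jq}\|^2\le\Big(\frac{2}{1+\sqrt{1+4\kappa}}\Big)^j\|e_0\|^2 .
\]
\end{thm}
\begin{proof}
Let $M=\Sigma+\lambda I$ and $c=z/q+\lambda$. Lemma \ref{riccati} and $\bar Q^2\preceq I$ give $\bar QM\bar Q\preceq cI$, that is,
$(M^{1/2}\bar QM^{1/2})^2\preceq cM$. The square root is operator monotone, so $\bar Q\preceq\sqrt c\,M^{-1/2}$. Applying $\mathcal N$ gives $z^2\le\tau^2(z/q+\lambda)$, and therefore
\[
z\le\tau^2/q+\tau\sqrt\lambda .
\]
Normalize $\|e_0\|=1$ and put $\rho=\E\|e_q\|^2$. By \eqref{period} and the monotonicity of $\|e_k\|$,
\[
\|\bar Qe_0\|\ge e_0^T\bar Qe_0=\frac1q\sum_{k=1}^q\E\|e_{k-1}\|^2\ge\rho .
\]
Using \eqref{period} and Lemma \ref{riccati} again,
\begin{equation}\label{quad}
1-\rho=e_0^TGe_0\ge\frac{q\sigma_n^2}{z}\|\bar Qe_0\|^2\ge\kappa\rho^2 .
\end{equation}
This proves the case $j=1$. The general case follows by conditioning on the state every $q$ steps.
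\end{proof}

\begin{thm}\label{explicit}
Let $\lambda=T_q/q$ and $\omega_i=a_i^T(\Sigma+\lambda I)^{-1/2}a_i$. Use either row sampling with $p_i\ge\omega_i/(\nu\sum_l\omega_l)$ for all $i$ and some $\nu\ge1$, or Gaussian rows with $\nu=3$. From every admissible state, and for every multiple $k$ of $q$,
\[
\E\|e_k\|^2\le\exp\Big(-\frac{k\,\sigma_n^2}{8\nu^2Z_q}\Big)\|e_0\|^2 .
\]
\end{thm}
\begin{proof}
Let $H=(\Sigma+\lambda I)^{-1/2}$. For row sampling, $\alpha^TH\alpha\le\nu\sum_l\omega_l=\nu\tr(H\Sigma)$. For Gaussian rows and any $H\succeq0$,
\begin{equation}\label{fourth}
\E[(\alpha^TH\alpha)\alpha\alpha^T]=\tr(H\Sigma)\Sigma+2\Sigma H\Sigma\preceq3\tr(H\Sigma)\Sigma .
\end{equation}
So $\tau\le\nu\tr(H\Sigma)$ in both cases. With $s=q^{-1/2}\sum_{i\le q}\sigma_i$ and $t=\sqrt{T_q}$,
\[
\tr(H\Sigma)=\sum_i\frac{\sigma_i^2}{\sqrt{\sigma_i^2+\lambda}}\le\sum_{i\le q}\sigma_i+\frac{T_q}{\sqrt\lambda}=\sqrt q\,(s+t).
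\]
Hence $\tau^2/q+\tau\sqrt\lambda\le\nu^2(s+t)(s+2t)\le4\nu^2Z_q$, and \eqref{quad} holds with $\kappa'=q\sigma_n^2/(4\nu^2Z_q)$. Since $Z_q\ge n\sigma_n^2$, we have $\kappa'\le1/4$. Then $\rho+\kappa'\rho^2\le1$ forces $\rho\le1-\kappa'/2$.
\end{proof}

{\bf Remark 1.} We have $\|A\|_F^2/q\le Z_q\le\|A\|_F^2$, so the guaranteed gain in iterations can reach a factor of order $q$. Orthogonalization costs $O(nq)$ per step. The bound therefore implies a saving in work when producing an equation is the main cost, as it is for a dense sketch.

{\bf Remark 2.} Gaussian rows require no knowledge of $A$. Uniform row sampling has $\nu=m\max_i\omega_i/\sum_l\omega_l$. The averaging in Lemma \ref{riccati} is a form of Jensen's inequality for a rank-one Schur complement update. Chen, Epperly, Tropp and Webber \cite{CETW25} use that idea for a process that never discards a direction.

\section{Recursive Oblique Projection with Gaussian Rows}
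In this section $\alpha_k\sim N(0,\Sigma)$, and we choose coordinates in which $\Sigma$ is diagonal. The windows $U_k=(u_{k-q+1},\dots,u_k)$ form a Markov chain of orthonormal $q$-frames, which does not depend on $b$ or on the iterates. For a frame $U$ of any size, let $D(U)=\det(U^T\Sigma^{-1}U)$. Put $N=n-q+1$ and define the probability law
\begin{equation}\label{pi}
\pi(dU)\propto D(U)^{-N/2}\,dU ,
\end{equation}
where $dU$ is the uniform law on $q$-frames. Let $R_j$ be the Markov operator that replaces column $j$ by a fresh Gaussian row, orthogonalized against the other columns and normalized.

We use two published facts. The first is Halperin's theorem \cite{H62}: powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges. The second is the matrix angular Gaussian density \cite{C90}: if $M$ is invertible and $\phi$ is a function of the column space, then
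\begin{equation}\label{macg}
\int\phi(MU)\,dU=|\det M|^{-q}\int\phi(U)\det\big(U^T(MM^T)^{-1}U\big)^{-n/2}dU .
\end{equation}

\begin{lem}\label{stat}
The $R_j$ are orthogonal projections in $L^2(\pi)$, and only constants are fixed by all of them. The law $\pi$ is stationary and ergodic for $(U_k)$. Starting from an empty memory, $U_q$ has density proportional to $\prod_{j<q}D(u_1,\dots,u_j)^{-1}$ with respect to $\pi$.
\end{lem}
\begin{proof}
Let $W$ be a $j$-frame and $V$ an orthonormal basis of its complement. Put $C=V^T\Sigma V$. The direction $\theta$ of $V^T\alpha\sim N(0,C)$ has density $(\det C)^{-1/2}(\theta^TC^{-1}\theta)^{-(n-j)/2}$ with respect to the uniform law on the sphere. By block inversion, $C^{-1}$ is the Schur complement of $W^T\Sigma^{-1}W$ in $(W,V)^T\Sigma^{-1}(W,V)$. Thus $\det C=D(W)\det\Sigma$ and $\theta^TC^{-1}\theta=D(W,u)/D(W)$, where $u=V\theta$. The new direction therefore has density
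\begin{equation}\label{trans}
(\det\Sigma)^{-1/2}\,D(W)^{(n-j-1)/2}\,D(W,u)^{-(n-j)/2}.
\end{equation}
For $j=q-1$ this is the conditional law under $\pi$ of one column given the others. So each $R_j$ is a conditional expectation. Since $\pi$ is invariant under column permutations, it is stationary. Multiplying \eqref{trans} over $j=0,\dots,q-1$ gives the density of $U_q$.

Suppose $R_jf=f$ for all $j$. Regard $f$ as a function of the first $q$ columns of a matrix in $O(n)$. It is invariant under right multiplication by the orthogonal group on the columns $\{j,q+1,\dots,n\}$, for each $j\le q$. These groups generate $O(n)$ because $q<n$, so $f$ is constant almost everywhere. The $q$-step transition operator is $R_1\cdots R_q$. Any function that it fixes is fixed by each factor, which proves ergodicity.
\end{proof}

Thus KRO runs a systematic-scan Gibbs sampler for $\pi$. The next lemma covers both $\pi$ (take $p=q-1$) and the span of $q$ independent rows (take $p=0$).

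\begin{lem}\label{stein}
Let $p\ge0$ be an integer with $r=q+p+1<n$, and let $U$ have density proportional to $D(U)^{-(n-p)/2}$. Then $U$ has the law of $\Sigma^{1/2}X(X^T\Sigma X)^{-1/2}$, where $X\in\R^{n\times q}$ has density proportional to
\begin{equation}\label{tilt}
\det(X^T\Sigma X)^{-p/2}\exp(-\|X\|_F^2/2).
\end{equation}
Moreover, $\E\|U^Tv_i\|^2\le q\sigma_i^2/T_r$ for every $i$.
\end{lem}
\begin{proof}
For a standard Gaussian $X$, the column space is uniform and independent of $X^TX$. By \eqref{macg}, the column space of $\Sigma^{1/2}X$ has density proportional to $D^{-n/2}$. The weight in \eqref{tilt} equals $D(U)^{p/2}\det(X^TX)^{-p/2}$. It is integrable when $p<n-q+1$, because $\det(X^TX)$ is a product of independent $\chi^2$ variables with $n,\dots,n-q+1$ degrees of freedom. The weighted column space therefore has the required law. Invariance under $X\mapsto XO$, $O\in O(q)$, makes the frame uniform within that space.

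Fix $\delta>0$, let $B=X^T\Sigma X+\delta I$, and use $B$ in place of $X^T\Sigma X$ in \eqref{tilt}. Let $x_i^T$ be row $i$ of $X$, and put $P_i=\sigma_i^2x_i^TB^{-1}x_i$. Then
\[
0\le P_i\le1,\qquad\sum_iP_i\le q,\qquad\sum_i\sigma_i^2x_i^TB^{-2}x_i\le\tr B^{-1}.
\]
In the variable $x_i$, the field $B^{-1}x_i$ has divergence $(1-P_i)\tr B^{-1}-\sigma_i^2x_i^TB^{-2}x_i$. The log density has gradient $-x_i-p\sigma_i^2B^{-1}x_i$. Gaussian integration by parts (Stein's identity) gives
\begin{equation}\label{ibp}
\E[(1-P_i)\tr B^{-1}]=\E[x_i^TB^{-1}x_i]+(p+1)\sigma_i^2\,\E[x_i^TB^{-2}x_i].
\end{equation}
Multiply by $h_i=\min(\sigma_i^2,\sigma_r^2)$ and sum over $i$. Since $\sum_ih_i=r\sigma_r^2+T_r$, we obtain
\[
\big((p+1)\sigma_r^2+T_r\big)\E\tr B^{-1}\le q+(p+1)\sigma_r^2\,\E\tr B^{-1}.
\]
So $\E\tr B^{-1}\le q/T_r$, and \eqref{ibp} gives $\E P_i\le q\sigma_i^2/T_r$. Let $\delta\to0$ and use dominated convergence.
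\end{proof}

\begin{thm}\label{lower}
{\rm(a)} Let $2q<n$, $U_0\sim\pi$ and $e_0=(I-U_0U_0^T)v_n$. For every $K$,
\[
\E\|e_K\|^2\ge1-4(K+q)\,\sigma_n^2/T_{2q}.
\]
{\rm(b)} Let $2q\le n-2$, and fix $\sigma_1,\dots,\sigma_{n-1}$ and $\theta>0$. Start from an empty memory with $e_0=v_n$. If $K\le\theta T_{2q}/\sigma_n^2$, then $\liminf_{\sigma_n\to0}\E\|e_K\|^2\ge1-4\theta$.
\end{thm}
\begin{proof}
(a) The columns are exchangeable under $\pi$. Lemmas \ref{stat} and \ref{stein} therefore give $\E\ip{u_k}{v_n}^2\le\sigma_n^2/T_{2q}$ for all $k>-q$. Apply Lemma \ref{union} to $u_{1-q},\dots,u_K$.

(b) We first show that the memory approaches $\pi$ in a time that stays bounded as $\varepsilon=\sigma_n\to0$. Use the coordinates $Y=\Sigma^{-1/2}U$. A new column of $Y$ is a standard Gaussian vector, orthonormalized against the other columns in the form $x^T\Sigma y$. By Lemma \ref{stein}, the stationary law $\pi_\varepsilon$ is that of $X(X^T\Sigma X)^{-1/2}$ under \eqref{tilt} with $p=q-1$.

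Both descriptions make sense at $\varepsilon=0$ and are almost surely continuous there. The weight in \eqref{tilt} is dominated by its value at $\varepsilon=0$, which is integrable because $q-1<n-q$. Hence the joint law of $Y\sim\pi_\varepsilon$ and any fixed finite sequence of column replacements is weakly continuous at $\varepsilon=0$. In particular, each $R_j$ remains self-adjoint in $L^2(\pi_0)$. It is clearly idempotent, so it is an orthogonal projection.

At $\varepsilon=0$, the matrix $Y$ is described by the frame $\Sigma^{1/2}Y$ in $\R^{n-1}$ and its last row $\eta\in\R^q$. The law $\pi_0$ is equivalent to the product of the uniform law and Lebesgue measure. A function fixed by every $R_j$ does not depend on any $\eta_j$. It is then constant by the argument of Lemma \ref{stat} in dimension $n-1$.

By Lemma \ref{stat}, the first full window has density
$f_\varepsilon=c_\varepsilon\prod_{j<q}\det(Y_j^TY_j)^{-1}$ with respect to $\pi_\varepsilon$, where $Y_j$ consists of the first $j$ columns. The product is positive, continuous and bounded, since $Y_j^TY_j\succeq\sigma_1^{-2}I$. So $c_\varepsilon\to c_0\in(0,\infty)$. At time $k_0=(l+1)q$ the density is $f_{\varepsilon,l}=(R_q\cdots R_1)^lf_\varepsilon$. Self-adjointness gives
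\[
\|f_{\varepsilon,l}-1\|^2_{L^2(\pi_\varepsilon)}=\E[f_\varepsilon(Y)f_\varepsilon(Y')]-1,
\]
where $Y\sim\pi_\varepsilon$ and $Y'$ results from $2lq$ prescribed replacements. This expression is continuous at $\varepsilon=0$. At $\varepsilon=0$ it tends to zero as $l\to\infty$, by Halperin's theorem. Given $\delta>0$, we can thus fix $l$ so that $\|f_{\varepsilon,l}-1\|\le\delta$ for all small $\varepsilon$.

By Lemma \ref{union},
\[
1-\|e_K\|^2\le\min\Big(1,4\sum_{k\le k_0}\ip{u_k}{v_n}^2\Big)+\min\Big(1,4\sum_{k_0<k\le K}\ip{u_k}{v_n}^2\Big).
\]
The first term tends to zero almost surely, because $\ip{u_k}{v_n}$ is $\varepsilon$ times the last entry of $\Sigma^{-1/2}u_k$. The mean of the second term differs by at most $\delta$ from its stationary mean, which is at most $4\theta$. Let $\varepsilon\to0$ and then $\delta\to0$.
\end{proof}

For a run from an empty memory with $e_0\ne0$, let $\Gamma_-$ and $\Gamma_+$ be the lower and upper limits of $-\frac1k\log\|e_k\|^2$. Birkhoff's theorem applies to such a run, because the law of $U_q$ is absolutely continuous with respect to $\pi$.

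\begin{lem}\label{erg}
Suppose $\E[\ip{u_k}{e}^2\mid U_{k-1}=U]\ge\psi(U)\ge0$ for all unit vectors $e$ with $U^Te=0$. Then $\Gamma_-\ge\E_\pi\psi$ almost surely. If instead $U_0\sim\pi$ and $e_0\neq0$ is orthogonal to $U_0$, then $\E\log(\|e_K\|^2/\|e_0\|^2)\le-K\,\E_\pi\psi$.
\end{lem}
\begin{proof}
Let $\xi_k=\ip{u_k}{e_{k-1}}^2/\|e_{k-1}\|^2$, with $\xi_k=1$ if $e_{k-1}=0$. Then $\|e_k\|^2\le\exp(-\xi_k)\|e_{k-1}\|^2$. The mean of $\xi_k$ given the past is at least $\psi(U_{k-1})$, which proves the second claim. The first follows from the strong law for bounded martingale differences and Birkhoff's theorem.
\end{proof}

\begin{thm}\label{outlier}
Let $2\le q\le n-1$, $\sigma_1=L\ge2$ and $\sigma_2=\dots=\sigma_n=1$. There are constants $c,C>0$, depending only on $n$ and $q$, such that almost surely
\[
c\,\frac{\log L}{L}\le\Gamma_-\le\Gamma_+\le C\,\frac{\log L}{L}.
\]
\end{thm}
\begin{proof}
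Let $W$ consist of the $q-1$ directions stored before step $k$. Put $s=\|Q_kv_1\|^2$ and $\Lambda^2=1+(L^2-1)s$. Given $W$, in a suitable orthonormal basis of its complement,
$w_k=(\Lambda g_1,g_2,\dots,g_N)$ with independent standard normal $g_i$. Write $\chi^2=g_2^2+\dots+g_N^2$.

The conditional mean of $u_ku_k^T$ is diagonal in this basis. Its first entry is at least $1/N$. The others are at least $\Pr(|g_1|\le1/\Lambda)\,\E[g_2^2/(1+\chi^2)]$. Hence Lemma \ref{erg} gives
\begin{equation}\label{lo}
\Gamma_-\ge c_N\,\E_\pi\Lambda^{-1},\qquad c_N>0.
\end{equation}

For the other direction, note that $e_q\ne0$ almost surely. For $k>q$, the error $e_{k-1}$ is orthogonal to the discarded direction $u_{k-q}$. Bessel's inequality gives
\[
\|e_k\|^2\ge\ip{u_k}{u_{k-q}}^2\,\|e_{k-1}\|^2 .
\]
In the stationary chain, $u_k$ and $u_{k-q}$ are independent and identically distributed given $W$, by Lemma \ref{stat}. Represent them by independent copies $w,w'$ of $w_k$. Then $\ip{w}{w'}=\Lambda^2g_1'(g_1+h)$, where $h$ is independent of $g_1$. For each fixed $h$, the variable $|g_1+h|$ stochastically dominates $|g_1|$. So, given $W$,
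\[
-\E\log\ip{u_k}{u_{k-q}}^2\le2\,\E\log\Big(1+\frac{\chi^2}{\Lambda^2g_1^2}\Big)\le\frac{2\sqrt{2\pi N}}{\Lambda}.
\]
The last step uses $\int_\R\log(1+t^2/x^2)\,dx=2\pi|t|$. Birkhoff's theorem now gives
\begin{equation}\label{hi}
\Gamma_+\le2\sqrt{2\pi N}\;\E_\pi\Lambda^{-1}.
\end{equation}

It remains to compute $\E_\pi\Lambda^{-1}$. By \eqref{trans}, the stationary density of $W$ is proportional to $D(W)^{-(N-1)/2}$, and $D(W)=\Lambda^2/L^2$. For a uniform frame, $s$ has the beta law with parameters $N/2$ and $(q-1)/2$. Therefore
\[
\E_\pi\Lambda^{-1}=\frac{I_N}{L\,I_{N-1}},\qquad
I_j=\int_0^1\frac{s^{N/2-1}(1-s)^{(q-3)/2}}{\big(s+(1-s)L^{-2}\big)^{j/2}}\,ds .
\]
Splitting the integrals at $s=L^{-2}$ and $s=1/2$ shows that $I_{N-1}$ has order $1$ and $I_N$ has order $\log L$. Combine this with \eqref{lo} and \eqref{hi}.
\end{proof}

{\bf Remark 3.} For $q=1$ the same proof has $\Lambda=L$ and gives the order $1/L$. So for fixed $n$ and $q$ the memory gains only a logarithm over RK. For RKO, $W$ is the normalized previous row. Then $\Lambda^2\le1+\chi_{n-1}^2/g^2$, where $g$ is standard normal and the law of the right side does not depend on $L$. The argument for \eqref{lo} bounds the exponent of RKO below uniformly in $L$. The difference is that $\pi$ spreads $v_1$ over all the stored directions, so each discarded direction takes a part of $v_1$ with it.

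\begin{thm}\label{half}
Let $n/2+1\le q\le n-1$ and put
\[
\gamma_*=\frac{2q-n-1}{q-1}\cdot\frac{\sigma_{n-1}^2}{3\|A\|_F^2}.
\]
For every $\sigma_n>0$ we have $\Gamma_-\ge\gamma_*$ almost surely. If $U_0\sim\pi$ and $e_0\ne0$ is orthogonal to $U_0$, then $\E\log(\|e_K\|^2/\|e_0\|^2)\le-K\gamma_*$ for all $K$.
\end{thm}
\begin{proof}
Let $P$ and $P'$ be the squared lengths of the projections of $v_n$ onto the column spaces of $U$ and $\Sigma^{-1/2}U$. Apply \eqref{macg} with
\[
M=I+t\,v_nv_n^T,\qquad\phi(U)=\big(\det(U^TU)/\det(U^T\Sigma^{-1}U)\big)^{N/2},
\]
and differentiate at $t=0$. This gives $N\,\E_\pi(P-P')=-q+n\,\E_\pi P$, that is,
\[
(q-1)\,\E_\pi P+(n-q+1)\,\E_\pi P'=q .
\]
Since $P'\le1$, we get $\E_\pi P\ge(2q-n-1)/(q-1)$.

If $e$ is a unit vector with $U^Te=0$, then $\ip{e}{v_n}^2\le1-P$, and so $e^T\Sigma e\ge\sigma_{n-1}^2P$. By $\|w_k\|\le\|\alpha_k\|$, the Cauchy--Schwarz inequality and \eqref{fourth},
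\[
\E[\ip{u_k}{e}^2\mid U_{k-1}=U]\ge\frac{(e^T\Sigma e)^2}{\E[\|\alpha\|^2\ip{\alpha}{e}^2]}\ge\frac{\sigma_{n-1}^2P}{3\|A\|_F^2}.
\]
Apply Lemma \ref{erg}.
\end{proof}

{\bf Remark 4.} For $q\le n/2-1$ we have $T_{2q}\ge\sigma_{n-1}^2$, so Theorem \ref{lower} forces order $\sigma_n^{-2}$ steps as $\sigma_n\to0$. Theorems \ref{lower}(a) and \ref{half} thus locate a transition of the steady-state rate at $q=n/2+O(1)$, whatever the other singular values are. Stored rows have no such transition. Suppose each step projects the error orthogonally to a direction in the span of the last $q\le n-3$ rows, and $e_0=v_n$. Then Lemma \ref{union} and Lemma \ref{stein} with $p=0$ give $\E\|e_K\|^2\ge1-4Kq\sigma_n^2/\sigma_{n-1}^2$.

\section{Examples}
Both examples are analytic. They test the two terms of $Z_q$.

\begin{exm} Power-law spectra.
Take Gaussian rows, $\sigma_i=i^{-\gamma}$ with $0\le\gamma<1$, and $q\le n/20$. Implied constants depend only on $\gamma$. The three quantities
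\[
\frac1q\Big(\sum_{i\le q}\sigma_i\Big)^2,\qquad\sum_{q<i\le2q}\sigma_i^2,\qquad\sum_{2q<i\le4q}\sigma_i^2
\]
all have order $q^{1-2\gamma}$, so $Z_q$ has the same order as $T_{2q}$. Also $T_{2q}/\sigma_n^2\ge18q$. By Theorems \ref{explicit} and \ref{lower}(a), the worst-case number of steps needed to halve the mean squared error in the steady state has exact order $T_{2q}/\sigma_n^2$.

For $1/2<\gamma<1$ this order is $q^{1-2\gamma}/\sigma_n^2$, so the memory gains a factor of order $q^{2\gamma-1}$ over RK. By Theorem \ref{lower}(b), the same holds from an empty memory if the last singular value is replaced by a sufficiently small one.
\end{exm}

\begin{exm} Coherent rows.
Let $L\ge5\sqrt{nq}$, and let $A$ have the $m=2(n-1)$ rows $(Lv_1\pm\sqrt{n-1}\,v_i)/\sqrt m$, $2\le i\le n$. Like the matrices with entries in $[c,1]$ tested in \cite{LWBL21}, these rows cluster around one direction. Uniform sampling gives $\alpha_k=Lv_1+z_k$, with
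\[
\E z_k=0,\qquad\E z_kz_k^T=I-v_1v_1^T,\qquad\|z_k\|^2<n .
\]
Here $\nu=1$ and $Z_q\le2L^2/q$. Theorem \ref{explicit} guarantees the exponent $q/(16L^2)$ from every admissible state.

This order cannot be improved. Choose a frame $U_0$ with $\ip{u_j}{v_1}^2=1/q$ for each column, and a unit error $e_0$ orthogonal to it. We claim that
\begin{equation}\label{coh}
\E\|e_K\|^2\ge1-24qK/L^2\qquad\text{for }K\le L^2/(2n).
\end{equation}
Put $\mu_k=\ip{u_k}{v_1}^2$ and $\ell_k=1-\|U_k^Tv_1\|^2$. Since $\alpha_k$ lies in the span of $U_k$, we have $\ell_k\le n/L^2$. Also $\mu_k=\mu_{k-q}+\ell_{k-1}-\ell_k$. It follows that $\mu_{k-q}\ge1/(2q)$ for $k\le K$, and hence
\[
\|w_k\|\ge L\sqrt{\mu_{k-q}}-\sqrt n\ge L/(2\sqrt q).
\]
Let $d_k=\E\ip{u_k}{e_{k-1}}^2$ and $d_0=0$. We have $\ip{v_1}{e_0}=0$. For $k\ge1$, the equation $\ip{\alpha_k}{e_k}=0$ gives $L^2\E\ip{v_1}{e_k}^2=\E\ip{z_k}{e_k}^2\le2+2nd_k$. Therefore
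\[
d_k\le\frac{4q}{L^2}\,\E\ip{\alpha_k}{e_{k-1}}^2\le\frac{4q}{L^2}(3+2nd_{k-1}).
\]
By induction $d_k\le24q/L^2$, which proves \eqref{coh}.

For RKO on the same matrix, $\|w_k\|\le\|\alpha_k-\alpha_{k-1}\|\le2\sqrt n$. Every step after the first then multiplies the mean squared error by at most $1-1/(4n)$, for all $L$.
\end{exm}

\section{Conclusions}
Storing $q-1$ oblique directions replaces $\|A\|_F^2$ by $Z_q$ in the randomized Kaczmarz bound, up to a constant that depends on the sampling. The bound is sharp for moderately decaying spectra and, from the worst state, for one dominant singular value. The stationary law \eqref{pi} shows that the choice in \cite{LWBL21} to store a row, and not a direction, is essential on coherent systems. One row removes a dominant singular value that no memory $q<n$ removes. On the other hand, a memory just above $n/2$ removes the smallest singular value from the asymptotic rate.

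Some questions remain open. For steep spectra $Z_q$ is much larger than $T_{2q}$, and we have not determined the rate in general. Theorem \ref{half} does not bound the initial transient from an empty memory. All of the results assume exact arithmetic.

\end{document}
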